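\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\pr{\mathsf{P}}
\def\ep{\mathsf{E}}
\def\F{\mathscr{F}}
\def\K{\mathcal{K}}
\def\tr{{\rm t}}

\title{Optimal Smoothness Conditions in the Limit Theorems\\
for a Recursive Stochastic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stochastic approximation algorithm with step size $1/n$. Let $\rho$ be the smallest real part of the eigenvalues of the Jacobian at its limit, and $\nu$ the largest order of a corresponding Jordan block. Zhang (2016) proved a central limit theorem for $\rho=1/2$ and an almost sure limit theorem for $\rho<1/2$, assuming that the regression function is differentiable with a H\"older modulus. For every Jacobian we determine exactly which moduli $\omega$ are admissible. The first theorem holds if and only if $\omega(r)\log^{\nu}(1/r)\to0$, and then it holds in functional form. The second holds if and only if $\int_0\omega(r)\log^{\nu-1}(1/r)\,dr/r<\infty$. For small perturbations at the first threshold, the limit solves a nonlinear Volterra equation and may be non-Gaussian. For $\rho<1/2$ we also show that the almost sure limit has no atoms, and we prove a second-order central limit theorem for an arbitrary spectrum, again under the optimal modulus. The noise is only required to satisfy Lindeberg-type conditions. The results are applied to nonlinear urns.
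\end{abstract}

\section{Introduction}

Many procedures for root finding, urn sampling and adaptive treatment allocation take the form of a stochastic approximation (SA) algorithm
\begin{equation}\label{SA}
\theta_{n+1}=\theta_n-\frac{h(\theta_n)}{n+1}+\frac{\Delta M_{n+1}+r_{n+1}}{n+1}.
\end{equation}
Here $\theta_n\in\mathbb R^d$ is a row vector, $h$ is a Borel function, $M_n$ is a martingale for a filtration $(\F_n)$ with $M_0=0$, and $\theta_n$ and the remainders $r_n$ are adapted. Suppose that $\theta_n$ converges to a point $\theta^*$ at which $h(\theta^*+x)=xH+o(\|x\|)$. Let $\rho>0$ be the smallest real part of the eigenvalues of $H$, and let $\nu$ be the largest order of a Jordan block whose eigenvalue has real part $\rho$. Put
\[
s_n=\sum_{m\le n}r_m,\qquad V_n=\sum_{m\le n}\ep[\|\Delta M_m\|^2|\F_{m-1}].
\]

When $\rho>1/2$, the central limit theorem (CLT) for $\sqrt n(\theta_n-\theta^*)$ needs no further smoothness of $h$; see Theorem 2.3 of Zhang (2016) and the references there. The scalar problem with $\rho\le1/2$ goes back to Major and R\'ev\'esz (1973). For a general matrix $H$, the following is known.

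\begin{theorem}[Zhang, 2016, Theorems 2.1 and 2.2]\label{thZ}
Suppose that $\theta_n\to\theta^*$ a.s.\ and that, for some $\epsilon>0$,
\begin{equation}\label{holder}
h(\theta^*+x)=xH+o(\|x\|^{1+\epsilon}).
\end{equation}
{\rm(i)} Let $\rho=1/2$, let the noise satisfy Assumption \ref{a2} below, and let
\begin{equation}\label{Zrem}
s_n=o(\sqrt{n/\log n})\ \text{a.s.},\quad\text{or}\quad
\sum_{m\le n}\frac{\|r_m\|}{\sqrt m}=o(\sqrt{\log n})\ \text{a.s.\ or in }L_1 .
\end{equation}
Then $\sqrt n(\log n)^{1/2-\nu}(\theta_n-\theta^*)$ converges stably to a mixed normal law.

\noindent{\rm(ii)} Let $0<\rho<1/2$, let $V_n=O(n)$ a.s.\ or in $L_1$, and let $s_n=o(n^{1-\rho-\delta})$ a.s.\ for some $\delta>0$. Then $n^\rho(\log n)^{1-\nu}(\theta_n-\theta^*)$ is a.s.\ within $o(1)$ of a trigonometric polynomial in $\log n$ with random coefficients.
\end{theorem}

Zhang showed by an example with error of order $\|x\|/\log\log(1/\|x\|)$ that \eqref{holder} cannot be dropped. This leaves a wide gap, which we close. Call a nondecreasing $\omega:(0,\infty)\to(0,1]$ with $\omega(0+)=0$ a \emph{modulus}. Fix $H$ and $\omega$, and consider the class of all $h$ with $\|h(\theta^*+x)-xH\|\le\|x\|\,\omega(\|x\|)$ near $x=0$. We prove that part (i) is true throughout this class \emph{if and only if}
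\begin{equation}\label{C1}
\omega(r)\log^{\nu}(1/r)\to0\quad\text{as }r\to0,
\end{equation}
and that part (ii) is true throughout the class \emph{if and only if}
\begin{equation}\label{C2}
\int_{0+}\omega(r)\log^{\nu-1}(1/r)\,\frac{dr}r<\infty .
\end{equation}
So the Jordan structure determines the required smoothness as well as the rate. The two conditions differ: \eqref{C2} implies \eqref{C1}, while $1/(\log^\nu(1/r)\log\log(1/r))$ satisfies only \eqref{C1}. The necessity is a statement about the class. We do not give a criterion for an individual $h$.

The closest earlier result on \eqref{C1} is due to Renlund (2011, Section 2.1). For $d=1$ and bounded noise he obtained the critical CLT when the effective slope at step $n$ is $1/2+o(1/\log n)$, which is the scalar form of \eqref{C1}. Our results show that this condition is sharp, and that it is insufficient for every $H$ with $\rho=1/2$ and $\nu\ge2$. Integral conditions such as \eqref{C2} come from the asymptotic integration of linear differential equations (Levinson, 1948), and a discrete version for matrix products appears in Proposition B.1(iii) of Zhang (2016). Under \eqref{C1} the perturbation need not be summable, so that proposition does not apply. We use instead the Lyapunov--Perron method with logarithmic weights. The logarithmic time scale in our functional CLT is the one known for linear urns (Janson, 2004).

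Theorem \ref{thZ}(ii) does not say whether the limit is nonzero, or how the algorithm fluctuates around it. We answer both questions. Bena\"im (1996) showed that an SA algorithm can be asymptotic to a single trajectory of the noise-free system. Normal fluctuations around a random centering were obtained for a linear scalar model by Kubota and Takei (2019). Maulik, Roy and Sadhukhan (2024) obtained them for nonlinear scalar algorithms, with an explicit centering and about $1/(2\rho)$ derivatives of $h$. We center at a noise-free path. This covers every dimension and every spectrum, including Jordan blocks on the line $\operatorname{Re}\lambda=1/2$, and uses only a logarithmic modulus for the first derivative.

Section \ref{sCLT} contains the limit theorems. In Section \ref{sOpt} we find the limit at the threshold of \eqref{C1} and prove that the conditions are optimal. Section \ref{sUrn} treats nonlinear urns. Estimates for matrices and martingales are collected in the Appendix.

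Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $x^\tr$ is the transpose of $x$, $t^B=e^{B\log t}$, $\ell_n=\log n$ and $S_n=M_n+s_n$. Matrices act on row vectors, and ranges are understood accordingly. The letter $C$ denotes a constant and $\Xi$ an a.s.\ finite random variable; both may change from line to line. We write $x_n=O_L(b_n)$ if there are events $\Omega_k$ with $\pr(\Omega_k)\to1$ such that $\sup_n\ep[\|x_n\|;\Omega_k]/b_n<\infty$ for each $k$. This holds if $x_n=O(b_n)$ a.s.\ or in $L_1$, and it implies $x_n=O_P(b_n)$.

\section{Central limit theorems}\label{sCLT}

We begin with the assumptions.

\begin{assumption}\label{a1}
$\theta_n\to\theta^*$ a.s., and $h(\theta^*+x)=xH-f(x)$, where $f(0)=0$, $f(x)=o(\|x\|)$ as $x\to0$, and $0<\rho\le1/2$.
\end{assumption}

Smoothness is measured by
\[
\omega_h(r)=\sup_{0<\|x\|\le r}\frac{\|f(x)\|}{\|x\|},\qquad
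\omega_h^*(r)=\sup_{\|x\|,\|y\|\le r,\ x\ne y}\frac{\|f(x)-f(y)\|}{\|x-y\|}.
\]
Thus $\omega_h\le\omega_h^*$. If $h$ is differentiable near $\theta^*$, then $\omega^*_h(r)\le\sup_{\|x\|\le r}\|Df(x)\|$ for small $r$.

For real $\alpha$, let $P_\alpha$ be the spectral projection of $H$ for the eigenvalues with real part $\alpha$. Let $\nu_\alpha$ be the largest order of their Jordan blocks, with $\nu_\alpha=0$ if there are none. Write $(H-\alpha I)P_\alpha=A_\alpha+J_\alpha$ for the decomposition into commuting semisimple and nilpotent parts. These matrices are real, and the group $(e^{uA_\alpha})_{u\in\mathbb R}$ is bounded. When $\nu_\alpha\ge1$, put
\[
Q_\alpha=P_\alpha(-J_\alpha)^{\nu_\alpha-1}/(\nu_\alpha-1)!\ne0 .
\]
The symbols $P,A,J,Q$ without a subscript refer to $\alpha=1/2$. Further, let
\[
P_-=\sum_{\alpha<1/2}P_\alpha,\qquad P_+=\sum_{\alpha>1/2}P_\alpha,\qquad
\kappa=\nu_{1/2},\qquad a=\max\{\kappa-1/2,0\}.
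\]
Note that $\nu=\nu_\rho$, so $\kappa=\nu$ when $\rho=1/2$.

\begin{assumption}\label{a2}
There is a random matrix $\Gamma$ such that each of the following holds a.s.\ or in $L_1$:
\begin{gather*}
L_n(\epsilon):=\frac1n\sum_{m\le n}\ep\big[\|\Delta M_m\|^2\,\mathbb I\{\|\Delta M_m\|\ge\epsilon\sqrt n\}\big|\F_{m-1}\big]\to0\quad\text{for all }\epsilon>0,\\
\Gamma_n:=\frac1n\sum_{m\le n}\ep\big[(\Delta M_m)^\tr\Delta M_m\big|\F_{m-1}\big]\to\Gamma .
\end{gather*}
\end{assumption}

\begin{assumption}\label{a3}
If $\kappa=0$, then $s_n=o(\sqrt n)$ a.s. If $\kappa\ge1$, then
\[
R_n:=\max_{m\le n}\frac{\|s_m\|}{\sqrt m}+\sum_{m\le n}\frac{\|s_m\|}{m^{3/2}}=o(\sqrt{\log n})\quad\text{a.s.\ or in }L_1 .
\]
\end{assumption}

For $\kappa\ge1$, either condition in \eqref{Zrem} implies Assumption \ref{a3}. This is immediate for the first, and for the second it follows from $R_n\le4\sum_{m\le n}\|r_m\|/\sqrt m$.

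For $\kappa\ge1$, let $\overline\Gamma=\lim_{T\to\infty}T^{-1}\int_0^T(e^{uA})^\tr\Gamma e^{uA}du$. On an extension of the probability space, let $W$ be, conditionally on the original $\sigma$-field, a Brownian motion with covariance $\overline\Gamma$. Define
\begin{equation}\label{Z}
Z(t)=\int_0^t(t-s)^{\kappa-1}dW(s)\,Q,\qquad \Sigma=\frac{Q^\tr\,\overline\Gamma\,Q}{2\kappa-1}.
\end{equation}
For $\kappa=0$, define
\begin{equation}\label{Sigma0}
\Sigma=\sum_{\pm}\int_0^\infty\big(e^{\mp u(H-I/2)}P_\pm\big)^\tr\,\Gamma\,e^{\mp u(H-I/2)}P_\pm\,du .
\end{equation}
As $\Sigma$ may be random, $N(0,\Sigma)$ denotes a mixed normal law.

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold with $\rho=1/2$, and let $\omega_h$ satisfy \eqref{C1}. Then the processes
\begin{equation}\label{Xn}
X_n(t)=\frac{\sqrt j\,(\theta_j-\theta^*)\,j^{A}}{(\log n)^{\nu-1/2}},\qquad j=\lfloor n^t\rfloor,\quad 0\le t\le1,
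\end{equation}
converge stably to $Z$ in $D[0,1]$, and
\[
\frac{\sqrt n}{(\log n)^{\nu-1/2}}(\theta_n-\theta^*)\overset{D}\to N(0,\Sigma)\quad(\text{stably}).
\]
\end{theorem}

\begin{theorem}\label{th2}
Let Assumption \ref{a1} hold with $\rho<1/2$.

\noindent{\rm(i)} Suppose that $\omega_h$ satisfies \eqref{C2}, that $V_n=O(n)$ a.s.\ or in $L_1$, and that a.s.\ $s_n=o(n^{1-\rho})$ and $\sum_n\|s_n\|n^{\rho-2}<\infty$. Then there is a random vector $\xi$ in the range of $Q_\rho$ such that
\[
\frac{n^\rho}{(\log n)^{\nu-1}}(\theta_n-\theta^*)-\xi\,n^{-A_\rho}\to0\quad\text{a.s.}
\]
{\rm(ii)} Suppose that $\omega_h^*$ satisfies \eqref{C2}, that Assumption \ref{a2} holds, and that $s_n=o(\sqrt n)$ a.s. Then, for every real column vector $v$ with $Q_\rho v\ne0$ and every $x\in\mathbb R$,
\[
\pr(\xi v=x,\ \Gamma\text{ is positive definite})=0 .
\]
In particular, where $\Gamma$ is positive definite, $\|\theta_n-\theta^*\|$ is a.s.\ of exact order $n^{-\rho}(\log n)^{\nu-1}$.
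\end{theorem}

A \emph{noise-free path} is a random sequence $\phi_n$ which a.s.\ tends to $\theta^*$ and satisfies $\phi_{n+1}=\phi_n-h(\phi_n)/(n+1)$ for all large $n$. It need not be adapted. Its tail is determined by a single one of its terms.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a3} hold with $\rho<1/2$, and suppose that
\begin{equation}\label{C3}
\omega_h^*(r)\log^\kappa(1/r)\to0\quad\text{as }r\to0 .
\end{equation}
Then there is a noise-free path $\phi_n$ such that
\[
\frac{\sqrt n}{(\log n)^{a}}(\theta_n-\phi_n)\overset{D}\to N(0,\Sigma)\quad(\text{stably}).
\]
\end{theorem}

\begin{remark}
Theorems \ref{th1} and \ref{th2}(i) contain Theorem \ref{thZ}. They do not require $h$ to be continuous anywhere except at $\theta^*$. Condition \eqref{C3} does not involve $\rho$ or $\nu$, and for $\kappa=0$ it holds for every $C^1$ function. Thus Theorem \ref{th3} can apply even when the conclusion of Theorem \ref{th2}(i) fails.
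\end{remark}

We turn to the proofs, in which $\theta^*=0$. Fix an integer $n_0\ge\max\{3,2\|H\|\}$. Lemma \ref{lMat} provides invertible matrices $U_n$, $n\ge n_0$, which are functions of $H$ and satisfy $U_{n+1}=U_n(I-H/(n+1))$. For $m,n\ge n_0$ put
\[
G(m,n)=\begin{cases}U_m^{-1}U_n(I-P_-),&m\le n,\\-U_m^{-1}U_nP_-,&m>n,\end{cases}
\qquad z_n=\sum_{m>n_0}\frac{\Delta S_m}{m}G(m,n),\qquad u_n=\sqrt n\|z_n\| .
\]
The sequence $z_n$ is studied in Proposition \ref{pLin}. In particular, with $q=\kappa+2$,
\begin{equation}\label{u}
u_n=O_L(\ell_n^a),\qquad u_n=O(\ell_n^q)\ \text{a.s.}
\end{equation}
The matrix $G(m,n+1)-G(m,n)(I-H/(n+1))$ equals $I$ if $m=n+1$ and vanishes otherwise. Hence the solutions of
\begin{equation}\label{y}
y_{n+1}=y_n\Big(I-\frac H{n+1}\Big)+\frac{b_n+\Delta S_{n+1}}{n+1},\qquad n\ge N,
\end{equation}
are exactly the sequences
\begin{equation}\label{voc}
y_n=z_n+cU_n+\sum_{m\ge N}\frac{b_m}{m+1}G(m+1,n),\qquad c\in\mathbb R^d,
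\end{equation}
provided that the series converges.

Fix $\gamma\in(0,1/2)$ smaller than every nonzero value of $|\operatorname{Re}\lambda-1/2|$, where $\lambda$ runs over the eigenvalues of $H$. Let $\Lambda(m,n)=\min\{m/n,n/m\}^\gamma$. Define a deterministic positive operator on nonnegative sequences $(x_n)_{n\ge n_0}$ by
\[
(\K x)_n=\begin{cases}
\displaystyle C\ell_n^{\kappa-1}\sum_{m\ge n_0}\frac{x_m}{m\ell_m^\kappa}\min\{1,(n/m)^\gamma\},&\kappa\ge1,\\[4mm]
\displaystyle C\sum_{m\ge n_0}\frac{x_m}m\Lambda(m,n),&\kappa=0 .
\end{cases}
\]
By \eqref{G1} and \eqref{G2}, $C$ can be chosen so that
\begin{equation}\label{dom}
\sqrt n\sum_{m\ge n_0}\frac{\|G(m+1,n)\|}{m+1}\cdot\frac{x_m}{\sqrt m\,\ell_m^\kappa}\le(\K x)_n .
\end{equation}
For $p>\kappa-1$ we have $\sum_{n_0\le m\le n}\ell_m^{p-\kappa}/m=O(\ell_n^{p-\kappa+1})$. For every real $p$ we have $\sum_m\ell_m^p\Lambda(m,n)/m=O(\ell_n^p)$. Therefore $\K\ell^p\le C_p\ell^p$ for $p>\kappa-1$, and there is $\delta_0>0$, depending only on $H$, such that
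\begin{equation}\label{half}
\delta_0\K\ell^p\le\tfrac12\ell^p\qquad\text{for }p\in\{a-1/4,\ a,\ q\}.
\end{equation}
Put $\bar u=\delta_0^{-1}\sum_{i\ge1}(\delta_0\K)^iu$. Taking expectations on $\Omega_k$ term by term, we get from \eqref{u} and \eqref{half} that
\begin{equation}\label{ubar}
\bar u_n=O_L(\ell_n^a).
\end{equation}
If $\kappa\ge1$, then $\bar u_n$ is nondecreasing, as is every sequence of the form $\K x$. The following pathwise comparison is the main step.

\begin{proposition}\label{pMain}
Let Assumptions \ref{a2} and \ref{a3} hold, and let $0<\delta\le\delta_0$. Suppose that a.s., for some finite $N\ge n_0$, the sequence $y_n$ satisfies \eqref{y} with $\|b_n\|\le\delta\ell_n^{-\kappa}\|y_n\|$. If $P_-\ne0$, suppose also that $\sqrt n\,y_n=O(\ell_n^q)$ a.s. Then
\[
\sqrt n\|y_n-z_n\|\le\Xi\,\ell_n^{a-1/4}+\delta\bar u_n,\qquad n\ge n_0,
\]
where $\Xi$ may depend on $\delta$ and on the sequence $y$.
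\end{proposition}

\begin{proof}
Let $w_n=\sqrt n\|y_n-z_n\|$, so that $\sqrt m\,\ell_m^\kappa\|b_m\|\le\delta(u_m+w_m)$ for $m\ge N$.

Suppose first that $P_-\ne0$. Then $w_n=O(\ell_n^q)$. By \eqref{dom} and \eqref{half}, the series in \eqref{voc} converges and $\sqrt n\,cU_n=O(\ell_n^q)$. Since $U_n^{-1}P_-=O(n^{1/2-\gamma})$, it follows that $cP_-=(cU_n)U_n^{-1}P_-\to0$. Thus $cP_-=0$, and so
\begin{equation}\label{hom}
\sqrt n\,cU_n=O(\ell_n^{\kappa-1})=O(\ell_n^{a-1/4}).
\end{equation}
If $P_-=0$, then \eqref{hom} holds for every $c$, and only the terms with $m<n$ occur in \eqref{voc}. By \eqref{u}, \eqref{dom} and \eqref{half},
\[
w_n/\ell_n^q\le\Xi+\tfrac12\max_{n_0\le m<n}w_m/\ell_m^q .
\]
Hence $w_n=O(\ell_n^q)$ in this case too.

In both cases, enlarging $\Xi$ to cover $n<N$, we obtain $w\le\Xi\ell^{a-1/4}+\delta\K(u+w)$. Iteration gives
\[
w\le\Xi\sum_{i=0}^{k-1}(\delta\K)^i\ell^{a-1/4}+\sum_{i=1}^k(\delta\K)^iu+(\delta\K)^kw .
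\]
By \eqref{half}, the first term is at most $2\Xi\ell^{a-1/4}$ and the last tends to zero as $k\to\infty$. The middle term is at most $\delta\bar u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Here $P_-=0$ and $\kappa=\nu$, and $y_n=\theta_n$ satisfies \eqref{y} with $b_n=f(\theta_n)$. By Lemmas \ref{lGrow} and \ref{lRate}, $\|\theta_n\|\le n^{-1/4}$ eventually. Condition \eqref{C1} gives $\omega_h(n^{-1/4})=o(\ell_n^{-\nu})$. So Proposition \ref{pMain} applies with every $\delta\le\delta_0$. As $\bar u_n$ is nondecreasing and $a\ge1/2$,
\[
\ell_n^{-a}\max_{n_0\le j\le n}\sqrt j\|\theta_j-z_j\|\le\Xi\ell_n^{-1/4}+\delta\,\bar u_n/\ell_n^a .
\]
By \eqref{ubar}, letting $n\to\infty$ and then $\delta\to0$, the left side tends to zero in probability. The indices $j<n_0$ are negligible. Both assertions now follow from Proposition \ref{pLin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
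Let $D=2\sup_nu_n/\ell_n^q$. By Lemmas \ref{lGrow} and \ref{lRate} and by \eqref{C3}, there is a.s.\ a least $N\ge n_0$ such that
\[
\|\theta_m\|+D\ell_m^q/\sqrt m\le m^{-\rho/2},\qquad
\omega_h^*(m^{-\rho/2})\le\delta_0\ell_m^{-\kappa}\qquad\text{for all }m\ge N .
\]
Give the sequences $(y_n)_{n\ge N}$ the norm $\sup_n\sqrt n\|y_n\|/\ell_n^q$. On the closed ball of radius $D$ define
\[
(\mathcal Ty)_n=z_n+\sum_{m\ge N}\frac{f(\theta_m)-f(\theta_m-y_m)}{m+1}G(m+1,n).
\]
By \eqref{dom} and \eqref{half}, $\mathcal T$ has Lipschitz constant at most $1/2$. Also $\mathcal T0=z$ has norm at most $D/2$. So $\mathcal T$ has a fixed point $y$ in the ball, which is measurable as the limit of $\mathcal T^k0$.

Put $y_n=0$ for $n<N$, and $\phi_n=\theta_n-y_n$. Then $y$ satisfies \eqref{y} with $b_n=f(\theta_n)-f(\phi_n)$. Subtracting this from \eqref{SA} shows that $\phi$ is a noise-free path. By \eqref{C3}, $\|b_n\|\le o(\ell_n^{-\kappa})\|y_n\|$. Proposition \ref{pMain} and \eqref{ubar} give $\sqrt n\,\ell_n^{-a}(y_n-z_n)\to0$ in probability, and Proposition \ref{pLin}(iii) completes the proof.
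\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Let $\tilde\theta_n=n^\rho\ell_n^{1-\nu}\theta_nn^{A_\rho}$ and $\Phi(m,n)=n^\rho\ell_n^{1-\nu}U_m^{-1}U_nn^{A_\rho}$. By \eqref{U} and the Jordan form, $\|\Phi(m,n)\|\le Cm^\rho$ for $m\le n$, and $\Phi(m,n)\to U_m^{-1}Q_\rho$ as $n\to\infty$. For $n\ge k\ge n_0$,
\begin{equation}\label{slow}
\tilde\theta_n=\theta_k\Phi(k,n)+\sum_{m=k}^{n-1}\frac{f(\theta_m)+\Delta S_{m+1}}{m+1}\Phi(m+1,n).
\end{equation}
By Lemma \ref{lGrow} and the hypotheses on $s_n$,
\[
T_k:=\sup_{m\ge k}\|S_m\|m^{\rho-1}+\sum_{m\ge k}\|S_m\|m^{\rho-2}\to0\quad\text{a.s.}
\]
By \eqref{abel}, the part of \eqref{slow} containing $\Delta S$ has norm at most $CT_k$. By dominated convergence it tends to $\sum_{m>k}\Delta S_mU_m^{-1}Q_\rho/m$.

By Lemma \ref{lRate}, $\|\theta_m\|\le m^{-\rho/2}$ for large $m$. For such $m$, the term containing $f(\theta_m)$ has norm at most $\mu_m\|\tilde\theta_m\|$, where
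\[
\mu_m=C\omega_h(m^{-\rho/2})\ell_m^{\nu-1}/m .
\]
By \eqref{C2} and the monotonicity of $\omega_h$, $\sum_{m\ge k}\mu_m\to0$. Once this sum is at most $1/2$, \eqref{slow} shows by induction that $\tilde\theta_n$ is bounded. Dominated convergence then gives, for all large $k$,
\begin{equation}\label{xi}
\tilde\theta_n\to\xi=\theta_kU_k^{-1}Q_\rho+\sum_{m\ge k}\frac{f(\theta_m)+\Delta S_{m+1}}{m+1}U_{m+1}^{-1}Q_\rho .
\end{equation}
This proves (i).

(ii) We exclude atoms by a conditional CLT, an idea used for urns by Aletti, May and Secchi (2009). Let $(\psi_n)_{n\ge k}$ solve the noise-free recursion with $\psi_k=\theta_k$, and define $\tilde\psi_n$ in the same way as $\tilde\theta_n$. Let $\xi^{(k)}$ be the limit of $\tilde\psi_n$, or $0$ if there is no limit. It is $\F_k$-measurable.

By Lemma \ref{lRate} and \eqref{contr}, a.s.\ for all large $k$ we have $\|\psi_m\|\le C\|\theta_k\|(k/m)^{0.8\rho}\le m^{-\rho/2}$ for all $m\ge k$. So \eqref{slow} and \eqref{xi} hold for $\psi$ with $S=0$. Define $\mu_m^*$ as $\mu_m$, with $\omega^*_h$ in place of $\omega_h$. Subtracting the two versions of \eqref{slow} gives $\sup_{n\ge k}\|\tilde\theta_n-\tilde\psi_n\|\le CT_k$ as soon as $\sum_{m\ge k}\mu_m^*\le1/2$. Subtracting the two versions of \eqref{xi} then gives
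\[
\Big\|\xi-\xi^{(k)}-\sum_{m>k}\frac{\Delta S_m}mU_m^{-1}Q_\rho\Big\|\le CT_k\sum_{m\ge k}\mu^*_m .
\]
Lemma \ref{lGrow}, applied on the blocks $[2^ik,2^{i+1}k)$, shows that $T_k=O_L(k^{\rho-1/2})$. By \eqref{abel}, the remainders $r_m$ and the terms with $m>k^2$ contribute $o_P(k^{\rho-1/2})$ to the series. Hence
\begin{equation}\label{tail}
k^{1/2-\rho}(\xi-\xi^{(k)})v=\zeta_k+o_P(1),\qquad
\zeta_k=k^{1/2-\rho}\sum_{k<m\le k^2}\frac{\Delta M_m}mU_m^{-1}Q_\rho v .
\end{equation}

Since $J_\rho Q_\rho=0$, we have $U_m^{-1}Q_\rho=m^\rho(m^{A_\rho}Q_\rho+O(1/m))$. Restrict $k$ to a subsequence along which $k^{A_\rho}Q_\rho v\to v_0$; necessarily $v_0\ne0$. Apply Lemma \ref{lW} with $\beta_{k,m}=C(k/m)^{1/2-\rho}$. The summands of $\zeta_k$ satisfy the conditional Lindeberg condition, and their conditional variance tends in probability to
\[
\sigma^2=\int_1^\infty t^{2\rho-2}(t^{A_\rho}v_0)^\tr\,\Gamma\,t^{A_\rho}v_0\,dt .
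\]

Suppose that $E=\{\xi v=x,\ \Gamma\text{ is positive definite}\}$ has positive probability. On $E$ we have $\sigma>0$. Both $E$ and $\sigma$ are $\F_\infty$-measurable. So there are $E_k\in\F_k$ with $\pr(E_k\triangle E)\to0$, and $\F_k$-measurable $\sigma_k\ge1/k$ with $\sigma_k\to\sigma$ in probability. Pass to a further subsequence and, if necessary, replace $(v,x)$ by $(-v,-x)$. Then we may assume that $E_k'=E_k\cap\{\xi^{(k)}v\le x\}$ has probability at least $\pr(E)/3$.

As $E_k'\in\F_k$, under $\pr(\cdot|E_k')$ the variable $\zeta_k/\sigma_k$ is still a sum of martingale differences. It satisfies the Lindeberg condition, and its conditional variance tends to $1$. Its law therefore tends to $N(0,1)$. But the left side of \eqref{tail} is nonnegative on $E\cap E'_k$, so $\pr(\zeta_k/\sigma_k<-1|E_k')\to0$. This is a contradiction.
\end{proof}

\section{The threshold and optimality}\label{sOpt}

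When $\rho=1/2$ and $\omega_h(r)$ is of order $\log^{-\nu}(1/r)$, the nonlinearity survives in the limit. Let $g:\mathbb R^d\to\mathbb R^d$ be $1$-Lipschitz with $g(tx)=tg(x)$ for $t\ge0$. The function $u\mapsto g(xe^{-uA})e^{uA}$ is almost periodic. We denote its mean by $\bar g(x)$; this is again a Lipschitz function.

\begin{theorem}\label{th4}
There is $\eta_0\in(0,1/4)$, depending only on $H$, with the following property. Let Assumptions \ref{a1}--\ref{a3} hold with $\rho=1/2$, and let
\[
f(x)=\epsilon\big(\log(1/\|x\|)\big)\,g(x)+o\big(\|x\|\log^{-\nu}(1/\|x\|)\big),
\]
where $\epsilon$ is real-valued and $|\epsilon(s)|\le\eta_0s^{-\nu}$ for large $s$. Suppose that, along a subsequence, $\ell_n^\nu\epsilon(s\ell_n/2)$ converges locally uniformly on $(0,\infty)$ to a continuous function $\bar\epsilon(s)$. Then, along this subsequence, the processes \eqref{Xn} converge in distribution in $D[0,1]$ to the unique solution of
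\begin{equation}\label{volt}
Y(t)=Z(t)+\int_0^t(t-s)^{\nu-1}\bar\epsilon(s)\,\bar g(Y(s))\,Q\,ds
\end{equation}
such that $\|Y\|_*:=\int_0^1t^{-\nu-1/4}\|Y(t)\|dt<\infty$.
\end{theorem}

The next theorem shows that none of \eqref{C1}, \eqref{C2} and \eqref{C3} can be relaxed, whatever the matrix $H$. The constant sequence $\theta^*$ is a noise-free path, so part (i) covers both Theorem \ref{th1} and Theorem \ref{th3}. For $\kappa=0$ every modulus is already admissible in Theorem \ref{th3}.

\begin{theorem}\label{th5}
Let $H$ be a real matrix with $0<\rho\le1/2$, and let $\omega$ be a modulus. Take $\theta_0=\theta^*=0$, $r_n=0$, and independent standard normal vectors $\Delta M_n$. In each of the following cases there is a $C^1$ function $h$ that satisfies Assumption \ref{a1} with this $H$, has $\omega_h^*\le\omega$, and has the stated property.

\noindent{\rm(i)} If $\kappa\ge1$ and $\limsup_{r\to0}\omega(r)\log^\kappa(1/r)>0$, then there is no noise-free path $\phi_n$ for which $\sqrt n(\log n)^{-a}(\theta_n-\phi_n)$ converges in distribution.

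\noindent{\rm(ii)} If $\rho<1/2$ and \eqref{C2} fails, then $n^\rho(\log n)^{1-\nu}\|\theta_n\|\to\infty$ with positive probability.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $\theta^*=0$, and write $\mathcal VY$ for the integral in \eqref{volt}. Since $|\bar\epsilon(s)|\le2^\nu\eta_0s^{-\nu}$,
\[
\|\mathcal VY-\mathcal VY'\|_*\le C\eta_0\int_0^1s^{-\nu}\|Y(s)-Y'(s)\|\int_s^1t^{-5/4}dt\,ds\le4C\eta_0\|Y-Y'\|_* ,
\]
where $C$ depends only on $H$. Choose $\eta_0<1/4$ with $4C\eta_0<1$ and $4^\nu\eta_0<\delta_0$. Given $\Gamma$, the mean of $\|Z(t)\|$ is $O(t^{\nu-1/2})$, so $\|Z\|_*<\infty$ a.s. The contraction principle gives existence and uniqueness for \eqref{volt}.

Eventually $\|\theta_m\|\le m^{-1/4}$, and hence $\|f(\theta_m)\|\le\delta_0\ell_m^{-\nu}\|\theta_m\|$. Propositions \ref{pMain} and \ref{pLin} yield
\begin{equation}\label{apriori}
\sqrt m\,\theta_m=O_L(\ell_m^{\nu-1/2}),\qquad
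F_m:=\sqrt mf(\theta_m)=O_L(\ell_m^{-1/2}),\qquad
\sup_t\|X_n(t)\|=O_P(1).
\end{equation}
As $P_-=0$,
\[
\theta_j=z_j+\theta_{n_0}G(n_0,j)+\sum_{m=n_0}^{j-1}\frac{F_m\,G(m+1,j)}{\sqrt m\,(m+1)} .
\]
Multiply this by $\ell_n^{-a}\sqrt j\,j^A$, where $j=\lfloor n^t\rfloor$. The first term becomes the process $Z_n(t)$ of Proposition \ref{pLin}. The second is uniformly $O(\ell_n^{-1/2})$.

Fix $\tau\in(0,1)$. The summands with $m<n^\tau$ contribute at most $C\ell_n^{-1/2}\sum_{m<n^\tau}\|F_m\|/m$, uniformly in $t$. By \eqref{apriori}, this has expectation $O(\sqrt\tau)$ on each $\Omega_k$, uniformly in $n$. For $n^\tau\le m<j\le n$, \eqref{G1} and \eqref{G2} give uniformly
\[
\frac{\sqrt j\,G(m+1,j)j^A}{\sqrt m\,(m+1)}
=\frac1m\Big[\log^{\nu-1}(j/m)\,m^AQ+o(\ell_n^{\nu-1})+O\big((m/j)^\gamma\big)\Big].
\]
Moreover, uniformly in $s\in[\tau,1]$ and with $m=\lfloor n^s\rfloor$,
\[
\ell_n^{1/2}F_m=\bar\epsilon(s)\,g\big(X_n(s)m^{-A}\big)+o_P(1).
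\]
To see this, note that $\theta_m=\ell_n^am^{-1/2}X_n(s)m^{-A}$, and that we may assume $\sup_s\|X_n(s)\|\le\ell_n$. If $\|X_n(s)\|\ge1/\ell_n$, then $\log(1/\|\theta_m\|)=s\ell_n/2+O(\log\ell_n)$. The claim then follows from the homogeneity of $g$, the hypothesis on $\epsilon$ and \eqref{apriori}. If $\|X_n(s)\|<1/\ell_n$, both main terms are $O(1/\ell_n)$.

The set $\{s:\lfloor n^s\rfloor=m\}$ has length $(1+O(1/m))/(m\ell_n)$. Combining these estimates,
\begin{equation}\label{approx}
X_n(t)=Z_n(t)+\int_{\tau\wedge t}^t(t-s)^{\nu-1}\bar\epsilon(s)\,
g\big(X_n(s)e^{-s\ell_nA}\big)e^{s\ell_nA}Q\,ds+e_{n,\tau}(t),
\end{equation}
where $\lim_{\tau\to0}\limsup_n\pr(\sup_t\|e_{n,\tau}(t)\|>\delta)=0$ for every $\delta>0$.

For fixed $\tau$, the integral in \eqref{approx} is Lipschitz in $t$ with constant $O_P(1)$. So $(Z_n,X_n)$ is tight and its limit points $(Z,Y)$ are continuous. On each $\Omega_k$, the expectation of $\int_\tau^1t^{-\nu-1/4}\|X_n(t)\|dt$ is at most $C\int_0^1t^{-3/4}dt$ for large $n$, with $C$ independent of $\tau$. Hence $\|Y\|_*<\infty$ a.s.

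By the Skorokhod representation we may assume that $(Z_n,X_n)\to(Z,Y)$ uniformly. Approximate $Y$ by step functions, and use the Lipschitz property of $g$ and the definition of $\bar g$. This shows that the integral in \eqref{approx} tends to $\int_{\tau\wedge t}^t(t-s)^{\nu-1}\bar\epsilon(s)\bar g(Y(s))Q\,ds$. Letting $\tau\to0$, we see that $Y$ solves \eqref{volt}. This identifies the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th5}]
Both constructions start from
\begin{equation}\label{ex}
h(x)=xH-f(x),\qquad f(x)=\epsilon\big(\log(1/\|x\|)\big)\,xB,\qquad f(0)=0,
\end{equation}
with a real matrix $B$ and a smooth function $\epsilon\ge0$. Then
\[
\|Df(x)\|\le\|B\|\,(\epsilon+|\epsilon'|)\big(\log(1/\|x\|)\big).
\]
We shall have $\epsilon(s)+|\epsilon'(s)|\le C\eta\,\omega(e^{-s})$ for all real $s$, where $\eta>0$ is a free parameter. For small $\eta$ it follows that $h$ is $C^1$ and $\omega_h^*\le\omega$. It also follows that $\|f(x)\|\le\epsilon_0\|x\|$ everywhere, so that $\theta_n\to0$ a.s.\ by Lemma \ref{lRate}. Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $[1/4,1/2]$.

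(i) Assume first that $P=I$, so that $\rho=1/2$ and $\kappa=\nu$. In this step the normal noise may have any positive definite covariance. Choose $c>0$ and $t_k\ge1$ with $t_{k+1}\ge4kt_k$ and $\omega(e^{-t_k})\ge ct_k^{-\nu}$. Put
\[
\epsilon(s)=\eta\sum_kt_k^{-\nu}\chi(s/t_k),\qquad\eta\le\eta_0 .
\]
The bound on $\epsilon+|\epsilon'|$ holds because $\omega$ is nondecreasing. Also $\epsilon(s)\le\eta s^{-\nu}$ for $s>0$.

Since $A$ is semisimple and commutes with $Q$, the kernel and the range of $Q$ have $A$-invariant complements. The map $Q$ is an isomorphism from the first complement onto its range. Take the inverse on the range, extend it by zero on the second complement, and normalize. This gives a matrix $B$ that commutes with $A$ and has $\|B\|=1$ and $QBQ=\beta Q$ for some $\beta>0$. With $g(x)=xB$ we have $\bar g=g$.

Along $n=\lfloor\exp\sqrt{t_kt_{k+1}}\rfloor$, Theorem \ref{th4} applies with $\bar\epsilon=0$, so $X_n(1)\overset D\to N(0,\Sigma)$. Here $\Sigma\ne0$. Along $n=\lfloor e^{t_k}\rfloor$ it applies with $\bar\epsilon(s)=\eta\chi(s/2)$. As $Y$ takes values in the range of $Q$, equation \eqref{volt} reads
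\[
Y(t)=Z(t)+\beta\int_0^t(t-s)^{\nu-1}\bar\epsilon(s)Y(s)\,ds .
\]
The kernel is bounded and nonnegative. Its Neumann series gives $Y(1)=Z(1)+\int_0^1K(s)Z(s)ds$, with a deterministic scalar function $K(s)\ge\beta(1-s)^{\nu-1}\bar\epsilon(s)$. For $s,t>0$, the covariance of $Z(s)$ and $Z(t)$ is a positive multiple of $\Sigma$. Hence $Y(1)$ has law $N(0,c'\Sigma)$ with $c'>1$.

Both limit laws are invariant under $e^{uA}$. So $\sqrt n\,\ell_n^{-a}\theta_n$ has these two different limits along the two subsequences. For any noise-free path, Lemma \ref{lRate} and Proposition \ref{pMain} with $S=0$ and $\delta=\delta_0$ give $\sqrt n\,\phi_n=O(\ell_n^{a-1/4})$. Subtracting $\phi_n$ therefore changes neither limit.

For general $H$, carry out this construction on the range of $P$, with the noise $\Delta M_nP$ and the modulus $\omega(r/\|P\|)/\|P\|$. Call the resulting function $f_0$, and put $f(x)=f_0(xP)$. For small $\eta$ this $f$ has the properties listed after \eqref{ex}. The sequences $\theta_nP$ and $\phi_nP$ obey the recursions just considered, so (i) follows.

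(ii) Let $\lambda$ be an eigenvalue with real part $\rho$ and a Jordan block of order $\nu$. Choose a chain of column vectors with $Hv_1=\lambda v_1$ and $Hv_i=\lambda v_i-v_{i-1}$ for $2\le i\le\nu$. Take them real if $\lambda$ is real. Otherwise the $v_i$ and their conjugates are linearly independent. In both cases there is a real matrix $B$ with $Bv_1=v_\nu$ and $Bv_i=0$ for $i\ge2$. Put
\[
\epsilon(s)=\eta\int\chi(u-s)\,\omega(e^{-u})\,du .
\]
This function is nonincreasing, satisfies the required bound, and is at least a positive multiple of $\omega(e^{-s-1})$. Since \eqref{C2} fails,
\begin{equation}\label{div}
\sum_m\epsilon(\ell_m)\ell_m^{\nu-1}/m=\infty .
\end{equation}

Let $\pi_n=\prod_{j=n_0+1}^n(1-\lambda/j)$, so that $|\pi_n|$ is of exact order $n^{-\rho}$. Put $x_{n,i}=\theta_nv_i/\pi_n$ for $1\le i\le\nu$, and $x_{n,0}=\epsilon(\log(1/\|\theta_n\|))\,x_{n,\nu}$. Then \eqref{SA} gives
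\[
x_{n+1,i}=x_{n,i}+\frac{x_{n,i-1}}n+\zeta_{n,i},\qquad
\zeta_{n,i}=\frac{\Delta M_{n+1}v_i}{(n+1)\pi_{n+1}}+O(n^{\rho-2}\|\theta_n\|).
\]
By \eqref{contr}, $\ep[|\theta_{n+1}|^2|\F_n]\le|\theta_n|^2+Cn^{-2}$ for large $n$. With Doob's inequality this shows that, on $\{\|\theta_N\|<1\}$,
\[
\ep\Big[\max_i\sup_{n\ge N}\Big|\sum_{m=N}^n\zeta_{m,i}\Big|\ \Big|\ \F_N\Big]\le CN^{\rho-1/2}<1
\]
for a large fixed $N$.

The map $\theta\mapsto(\theta v_i)_i$ takes $\mathbb R^d$ onto $\mathbb R^\nu$ if $\lambda$ is real, and onto $\mathbb C^\nu$ otherwise. Also $\pi_N\to0$, and $\theta_N$ has an everywhere positive density. So, for large $N$, the event that $\|\theta_N\|<1$ and $\operatorname{Re}x_{N,i}>2$ for $1\le i\le\nu$ has positive probability. With positive probability, all the partial sums above are in addition less than $1$ in modulus. On this event, induction on $n$ gives
\[
\operatorname{Re}x_{n,i}\ge1+\sum_{m=N}^{n-1}\frac{\operatorname{Re}x_{m,i-1}}m\ge1,\qquad n\ge N,\quad1\le i\le\nu .
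\]
Using this for $i=2,\dots,\nu$ in turn, we get $\operatorname{Re}x_{n,\nu}\ge c\,\ell_n^{\nu-1}$ for some $c>0$. Moreover $\|\theta_n\|\ge|\pi_n|/\|v_1\|\ge1/n$ eventually, so $\operatorname{Re}x_{n,0}\ge c\,\epsilon(\ell_n)\ell_n^{\nu-1}$ eventually. By \eqref{div}, $\operatorname{Re}x_{n,1}\to\infty$. Using the inequality once more for $i=2,\dots,\nu$, we obtain $\operatorname{Re}x_{n,\nu}/\ell_n^{\nu-1}\to\infty$. This proves (ii).
\end{proof}

\section{Urn models}\label{sUrn}

Consider the two-colour nonlinear urn of Hill, Lane and Sudderth (1980), or equivalently a two-treatment adaptive design. Let $N_n$ be the number of draws of the first colour among the first $n$. Given the past, the next draw has that colour with probability $p(N_n/n)$. We assume that $p:[0,1]\to[0,1]$ is continuous and that, for some $\theta^*\in(0,1)$,
\[
(p(x)-x)(x-\theta^*)<0\quad\text{for }x\ne\theta^* .
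\]
Then $\theta_n=N_n/n\to\theta^*$ a.s.; see Theorem 2.2 and Remark 2.3 of Maulik, Roy and Sadhukhan (2024). The sequence $\theta_n$ satisfies \eqref{SA} with $h(x)=x-p(x)$, bounded noise, and $r_n=0$ for $n\ge2$. Assumptions \ref{a2} and \ref{a3} hold with $\Gamma=\theta^*(1-\theta^*)$.

\begin{corollary}\label{cUrn}
{\rm(i)} Suppose that
\[
p(\theta^*+x)=\theta^*+\frac x2+\frac{(c_\pm+o(1))\,x}{\log(1/|x|)}\quad\text{as }x\to0\pm,
\]
where $|c_\pm|\le\eta_0$. Then $\sqrt{n/\log n}\,(\theta_n-\theta^*)$ converges in distribution to the law with density proportional to
\[
\exp\{-(1-4c_\pm)x^2/(2\Gamma)\},\qquad\pm x>0 .
\]
This law is normal if and only if $c_+=c_-$.

\noindent{\rm(ii)} Suppose that $p'$ exists near $\theta^*$ and is continuous at $\theta^*$, with $p'(\theta^*)=1-\rho\in(1/2,1)$. Then $\sqrt n(\theta_n-\phi_n)\overset D\to N(0,\Gamma/(1-2\rho))$ for a noise-free path $\phi_n$. If also
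\[
\int_{0+}\sup_{|x|\le r}|p'(\theta^*+x)-p'(\theta^*)|\,\frac{dr}r<\infty,
\]
then $n^\rho(\theta_n-\theta^*)$ converges a.s.\ to a random variable without atoms.
\end{corollary}

\begin{proof}
Part (ii) is a special case of Theorems \ref{th2} and \ref{th3}. For (i), apply Theorem \ref{th4} along the full sequence, with $\epsilon(s)=\eta_0/s$ and $g(x)=c_\pm x/\eta_0$ for $\pm x\ge0$. The limit satisfies $dY=2c_\pm Y\,dt/t+dW$, where the sign is that of $Y$. It is adapted to $W$, being the limit of Picard iterates. By uniqueness and Brownian scaling, $Y(t)/\sqrt t$ has the law of $Y(1)$ for each $t\in(0,1]$. This law is therefore invariant for the diffusion $\widetilde Y(u)=e^{-u/2}Y(e^u)$, which has drift $-(1/2-2c_\pm)x$ and variance coefficient $\Gamma$. The unique invariant law of that diffusion has the stated density.
\end{proof}

\begin{remark}
Non-normal limits for Robbins--Monro processes were found by Kersting (1978). In part (i) such a limit occurs although the regression function has a nonzero derivative at the root. The process $2N_n-n$ is the generalized elephant random walk of Maulik, Roy and Sadhukhan (2024). In their Open Problem 2.10 they conjecture that it is transient when $\theta^*=1/2$ and $p'(1/2)>1/2$. Under the hypotheses of the last assertion of (ii), $|2N_n-n|/n^{1-\rho}$ has a positive limit a.s., so the conjecture holds for these $p$.
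\end{remark}

\appendix
\section{Auxiliary results on matrices and martingales}

\begin{lemma}\label{lMat}
For $n\ge n_0$ let
$U_n=n^{-H}\exp\{-\sum_{j>n}[\log(I-H/j)+H\log\frac j{j-1}]\}$. Then
\begin{equation}\label{U}
U_{n+1}=U_n\Big(I-\frac H{n+1}\Big),\qquad U_n^{\pm1}=n^{\mp H}(I+O(1/n)).
\end{equation}
For every sequence $S_m$ and all $j>k\ge n_0$,
\begin{equation}\label{abel}
\sum_{m=k+1}^j\frac{\Delta S_m}mU_m^{-1}
=\frac{S_j}jU_j^{-1}-\frac{S_k}kU_k^{-1}+\sum_{m=k}^{j-1}\frac{S_m(I-H)}{m(m+1)}U_{m+1}^{-1}.
\end{equation}
Moreover,
\begin{align}
\sqrt{n/m}\,\|G(m,n)(I-P)\|&\le C\Lambda(m,n),\label{G1}\\
\sqrt{n/m}\,G(m,n)P&=(n/m)^{-A-J}P\,(I+O(1/m))\,\mathbb I\{m\le n\}.\label{G2}
\end{align}
\end{lemma}

\begin{proof}
The terms of the series commute with one another and are $O(j^{-2})$, which gives \eqref{U}. Identity \eqref{abel} is summation by parts. The last two statements follow from \eqref{U}, since the Jordan form gives $\|t^{\mp(H-I/2)}P_\pm\|\le Ct^{-\gamma}$ for $t\ge1$.
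\end{proof}

\begin{lemma}\label{lGrow}
If $V_n=O(n)$ a.s.\ or in $L_1$, then $\max_{m\le n}\|M_m\|^2=O_L(n)$ and $M_n=O(\sqrt n\,\ell_n)$ a.s. Under Assumptions \ref{a2} and \ref{a3}, $S_n=O_L(\sqrt n\,\ell_n^a)$ and $S_n=O(\sqrt n\,\ell_n^2)$ a.s.
\end{lemma}

\begin{proof}
In the $L_1$ case the first bound is Doob's inequality. In the a.s.\ case, stop $M$ at $\tau_k=\inf\{n:V_{n+1}>k(n+1)\}$. The stopped martingale has $V_n\le kn$ and agrees with $M$ on $\Omega_k=\{\tau_k=\infty\}$, and $\pr(\Omega_k)\to1$. The a.s.\ bound follows from the Borel--Cantelli lemma along $n=2^i$. If $\kappa\ge1$, the same argument applied to the nondecreasing sequence $R_n$ gives $R_n=O(\ell_n^2)$ a.s. The bounds for $S_n$ follow.
\end{proof}

\begin{lemma}\label{lRate}
Let $0<\rho\le1/2$ and $h(x)=xH-f(x)$. There are $\epsilon_0>0$, an integer $n_1$ and an inner product norm $|\cdot|$, all depending only on $H$, such that
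\begin{equation}\label{contr}
|x-h(x)/n|\le(1-0.8\rho/n)|x|\qquad\text{if }n\ge n_1\text{ and }\|f(x)\|\le\epsilon_0\|x\| .
\end{equation}
Suppose that \eqref{SA} and $\|f(\theta_n)\|\le\epsilon_0\|\theta_n\|$ hold for all large $n$, and that $S_n=O(n^{1-3\rho/4})$. Then $\theta_n=O(n^{-3\rho/4})$.
\end{lemma}

\begin{proof}
Lyapunov's equation gives an inner product with $\langle x,xH\rangle\ge0.9\rho|x|^2$. Then $|x(I-H/n)|\le(1-0.85\rho/n)|x|$ for large $n$. Choose $\epsilon_0$ so that $\|f(x)\|\le\epsilon_0\|x\|$ implies $|f(x)|\le0.05\rho|x|$. This proves \eqref{contr}. The sequence $y_n=\theta_n-S_n/n$ satisfies
\[
y_{n+1}=y_n\Big(I-\frac H{n+1}\Big)+\frac{f(\theta_n)}{n+1}+\frac{S_n(I-H)}{n(n+1)} .
\]
So $|y_{n+1}|\le(1-0.8\rho/(n+1))|y_n|+O(n^{-1-3\rho/4})$ for large $n$. Iteration gives $y_n=O(n^{-3\rho/4})$.
\end{proof}

We use two standard results. The first is the martingale CLT (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it, with the Cram\'er--Wold device). If an array of $(\F_m)$-martingale differences satisfies the conditional Lindeberg condition, and its conditional covariance converges in probability to a finite random matrix, then the row sums converge stably to the corresponding mixed normal law. If the limit is constant, convergence in distribution holds even when the probability measure varies with the row. The second is that locally square integrable martingales are tight in $D$ if their initial values are tight and the traces of their predictable quadratic variations are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). Where square integrability is needed, it is obtained by stopping as in Lemma \ref{lGrow}.

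\begin{lemma}\label{lW}
Let Assumption \ref{a2} hold. Let $c_{n,m}$ be deterministic matrices indexed by $m$ in a finite integer interval $I_n$. Suppose that, within $I_n$,
\[
\|c_{n,m}\|\le\beta_{n,m}m^{-1/2},\qquad\|c_{n,m+1}-c_{n,m}\|\le\beta_{n,m}m^{-3/2},
\]
where $\beta_{n,m}$ is nonincreasing in $m$. Suppose also that $\beta_{n,m}$ and $\sum_{m\in I_n}\beta_{n,m}^2/m$ are uniformly bounded, and that $\beta_{n,m}\mathbb I\{m\in I_n\}\to0$ for each $m$. Then the array $(\Delta M_mc_{n,m})_{m\in I_n}$ satisfies the conditional Lindeberg condition, and its conditional covariance is $\sum_{m\in I_n}c_{n,m}^\tr\Gamma c_{n,m}+o_P(1)$.
\end{lemma}

\begin{proof}
Write $I_n=[k,j]$, $e_m=\|\Gamma_m-\Gamma\|$ and $e_0=0$. By summation by parts, the error in the covariance is at most
\[
\beta_{n,k}^2e_{k-1}+\beta_{n,j}^2e_j+2\sum_{m\in I_n}\beta_{n,m}^2e_m/m .
\]
Splitting $I_n$ into the blocks $[2^ik,2^{i+1}k)$, we see that the Lindeberg sum at level $\epsilon$ is at most
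\[
2\sum_{i\ge0:\,2^ik\le j}\beta_{n,2^ik}^2\,L_{2^{i+1}k}(\epsilon/C).
\]
In both expressions the weights have bounded sum, and the weight of each fixed index tends to zero. By Toeplitz's lemma both tend to zero, a.s.\ or in $L_1$.
\end{proof}

For $\rho=1/2$ and $r_n=0$, part (iii) of the next result is Proposition B.2(ii) of Zhang (2016).

\begin{proposition}\label{pLin}
Let Assumptions \ref{a2} and \ref{a3} hold, and put $z_j=0$ for $j<n_0$.

\noindent{\rm(i)} The series defining $z_n$ converges a.s., and \eqref{u} holds.

\noindent{\rm(ii)} If $\kappa\ge1$, then $Z_n(t)=\ell_n^{-a}\sqrt j\,z_jj^A$, $j=\lfloor n^t\rfloor$, converges stably to $Z$ in $D[0,1]$.

\noindent{\rm(iii)} $\sqrt n\,\ell_n^{-a}z_n\overset D\to N(0,\Sigma)$ stably.
\end{proposition}

\begin{proof}
(i) Lemmas \ref{lMat} and \ref{lGrow} give the convergence of the series and the bounds
\begin{align}
\sqrt n\|z_n(I-P)\|&\le C\frac{\|S_n\|}{\sqrt n}+C\sum_{m\ge n_0}\frac{\|S_m\|}{m^{3/2}}\Lambda(m,n),\label{nc}\\
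\sqrt n\|z_nP\|&\le C\ell_n^{\kappa-1}\Big(\max_{m\le n}\frac{\|S_m\|}{\sqrt m}+\sum_{m\le n}\frac{\|S_m\|}{m^{3/2}}\Big).\label{cr}
\end{align}
The same bounds hold separately for the contributions of $M$ and of $s$. By Lemma \ref{lGrow}, they show that $u_n=O(\ell_n^{\kappa+2})$ a.s., and that \eqref{nc} is $O_L(\ell_n^a)$.

If $\kappa=0$, then $P=0$ and (i) is proved. If $\kappa\ge1$, the contribution of $s$ to $\sqrt n\,z_nP$ is at most $C\ell_n^{\kappa-1}R_n$. After stopping, the contribution of $M$ has second moment at most
\[
C\ell_n^{2\kappa-2}\sum_{m\le n}\ep\|\Delta M_m\|^2/m=O(\ell_n^{2\kappa-1}).
\]
This proves (i).

(ii) Let $\widetilde W_m=\sum_{i\le m}\Delta M_i\,i^{-1/2}i^A$ and $W_n(t)=\ell_n^{-1/2}\widetilde W_{\lfloor n^t\rfloor}$. Apply Lemma \ref{lW} with $\beta_{n,m}=C\ell_n^{-1/2}$. The Lindeberg condition holds, and the predictable covariation of $W_n$ at time $t$ tends to $t\overline\Gamma$ in probability. The two results quoted above show that $W_n\to W$ stably in $D[0,1]$.

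Let $d_i=i^{1/2}i^{-A}$ and $d_0=0$. Then $\|d_i-d_{i-1}\|\le Ci^{-1/2}$ and $M_m=\sum_{i\le m}(\widetilde W_m-\widetilde W_{i-1})(d_i-d_{i-1})$. Hence, for $0<\delta<1$,
\[
\frac{\|M_m\|}{\sqrt m}\le C\max_{\delta m\le i\le m}\|\widetilde W_m-\widetilde W_{i-1}\|+C\sqrt\delta\max_{i\le m}\|\widetilde W_i\| .
\]
The first maximum involves increments of $W_n$ over time intervals of length $O(1/\ell_n)$. Since $W$ is continuous, it follows that $\max_{m\le n}\|M_m\|/\sqrt m=o_P(\ell_n^{1/2})$. By Assumption \ref{a3} the same is true for $S_m$.

Now split the series in \eqref{nc} at $m=n^2$, and use $S_m=O(\sqrt m\,\ell_m^2)$ for its tail. We get
\[
\max_{j\le n}\sqrt j\|z_j(I-P)\|\le C\max_{m\le n^2}\|S_m\|/\sqrt m+o(1)=o_P(\ell_n^{1/2}).
\]
So the component $I-P$ is negligible in $Z_n$. The contribution of $s$ to $Z_nP$ is uniformly at most $C\ell_n^{-1/2}R_n=o_P(1)$. In the contribution of $M$, the error $O(1/m)$ in \eqref{G2} gives at most $C\ell_n^{-1/2}\sum_m\|\Delta M_m\|m^{-3/2}$. This series has finite mean after stopping. Consequently, uniformly in $t$ and with $t_n=\log\lfloor n^t\rfloor/\ell_n$,
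\[
Z_n(t)=\sum_{i=0}^{\kappa-1}\frac{\ell_n^{\,i+1-\kappa}}{i!}\int_0^t(t_n-s)^i\,dW_n(s)\,P(-J)^i+o_P(1).
\]
Here $t_n\to t$ uniformly. After integration by parts, each integral is, up to $o_P(1)$, a functional of $W_n$ that is continuous for the uniform norm. Only the term $i=\kappa-1$ survives, and (ii) follows.

(iii) If $\kappa\ge1$, then $\sqrt n\,\ell_n^{-a}z_n=Z_n(1)n^{-A}$. Every subsequence has a further subsequence along which $n^{-A}$ converges. Since $(e^{uA})^\tr\Sigma e^{uA}=\Sigma$ for all $u$, the stable limit is always $N(0,\Sigma)$.

If $\kappa=0$, then by \eqref{nc} the contribution of $s$ to $\sqrt n\,z_n$ tends to zero a.s. By \eqref{abel} and \eqref{G1}, the martingale terms with $m\notin[\delta n,n/\delta]$ have a sum whose norm has expectation $O(\delta^\gamma)$ on each $\Omega_k$. Apply Lemma \ref{lW} on $[\delta n,n]$ and on $(n,n/\delta]$, with $c_{n,m}=\sqrt n\,G(m,n)/m$ and $\beta_{n,m}=C$. The remaining sum converges stably to a mixed normal law. Its covariance is \eqref{Sigma0} with the integrals restricted to $[0,\log(1/\delta)]$. Letting $\delta\to0$ completes the proof.
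\end{proof}

\end{document}
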